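# Only Nearly Hyperbolic Regularizations of Monotone Complementarity Constraints Can Be Followed with Polynomially Many Line Segments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularization methods for mathematical programs with equilibrium constraints (MPECs) replace the complementarity set by a family of curves. We determine how the choice of these curves affects the cost of the resulting homotopy. We consider nested families of monotone curves, the same for every complementarity pair, applied to strictly feasible monotone affine constraints. The cost is the number of line segments needed to follow the homotopy within a wide neighbourhood. For $l$ pairs we prove worst-case upper and lower bounds of the form $\sqrt{l\omega}$, up to logarithmic factors. Here $\omega$ measures how much the product of the two coordinates varies along a curve, and the lower bound requires $l\ge 2\log_2(l\omega)$. Consequently, a scheme has polynomial cost if and only if its curves are hyperbolas up to polylogarithmic factors. The global regularization of Scholtes has this property, whereas every local regularization has exponential cost, already on optimality systems of linear programs. For local regularizations we also determine the effect of a residual tolerance, and we prove an exponential bound for SQP methods with consistent subproblems and bounded regularization parameters.

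**Key Words:** Mathematical programs with equilibrium constraints, Local regularization, Global regularization, Smoothing methods, Path following, Lower complexity bounds.

## 1 Introduction

A *mathematical program with equilibrium (or complementarity) constraints* (MPEC) is a problem of the form

$$\begin{array}{ll}\min & f(x)\\ \text{s.t.} & g(x)\le 0,\quad h(x)=0,\\ & G_i(x)\ge 0,\ H_i(x)\ge 0,\ G_i(x)H_i(x)=0\quad \forall i=1,\dots,l.\end{array}\tag{1}$$

A regularization method solves programs NLP($t$), $t\downarrow0$, in which each equation $G_i(x)H_i(x)=0$ is replaced by $\Phi(G_i(x),H_i(x);t)\le 0$, where

$$\Phi(a,b;t):=a+b-\varphi(a-b;t)\tag{2}$$

and $\varphi(\cdot;t)$ approximates the absolute value. Smoothing methods use the equation $\Phi=0$ instead. In either case, the kinked complementarity set is replaced by the curve $\Gamma_t:=\{(a,b)\mid\Phi(a,b;t)=0\}$.

In the *global regularization* of Scholtes [21], this curve is a hyperbola. The *local regularization* of Steffensen and Ulbrich [22] rounds off the kink and leaves the rest of the two half-axes untouched. Hoheisel, Kanzow, and Schwartz [10] prove its convergence under a weak constraint qualification and extend it to mathematical programs with vanishing constraints (MPVCs). They also point out a benefit of locality: at a strictly complementary solution, $t$ need not tend to zero. Many other curves have been proposed, see [7, 15].

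These schemes are usually compared through the stationarity properties of their limit points [11, 12, 16]. That criterion does not single out the global regularization, which nevertheless performs best in the numerical studies [11, 20]. It also says nothing about the work needed to get from a large parameter to a small one.

We study this work for monotone affine complementarity constraints. For this class, interior-point theory provides a polynomial bound for the hyperbola [18], and one may ask which other curves have one. Lower bounds for this class carry over to every larger class of MPECs. Following [1, 2], we count the line segments of a trajectory that stays in a wide neighbourhood of the regularization path. No restriction is placed on the search directions, the step sizes, or the updates of $t$.

Our main result, Theorem 3.5, characterizes the schemes for which this count is polynomial. Roughly speaking, let $\omega(R)$ be the largest factor by which the product $ab$ varies along a curve $\Gamma_t$ within a box of size $R$. Then the count is polynomial if and only if $\omega(R)$ is bounded by a power of $\log R$. For example, among the functions $\varphi(z;t)=(|z|^p+t^p)^{1/p}$, $p\ge1$, the count is polynomial for $p=2$ and exponential for every other $p$. It is also exponential for all local regularizations, for the neural network smoothing function, and for inverse barrier functions.

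Two further results concern the local regularization. If residuals of size $\varepsilon t$ are accepted, the worst-case count is $\sqrt{l/\varepsilon}$ up to logarithmic factors, provided that $l\ge2\log_2(l/\varepsilon)$ and that $t$ ranges over a sufficiently long interval. Moreover, SQP methods with consistent subproblems and bounded parameters can require exponentially many steps, even if no neighbourhood is prescribed.

The closest earlier results concern the logarithmic barrier. Upper bounds for central paths with fixed weights involve the square root of the ratio of the weights [14]. Deza, Nematollahi, and Terlaky [9] show that the factor $\sqrt l$ is nearly optimal by repeating constraints of a Klee–Minty cube. We use their idea of repeating a constraint. Our linear programs are also related to Murty's parametric example [19] and use the reflections of Ben-Tal and Nemirovski [5]. The new point is that every non-hyperbolic curve creates unequal weights by itself, and that the ratio of these weights determines the cost. The exponential bounds in [1, 3] exclude strong polynomiality for self-concordant barriers, but rely on data of exponential encoding length. Our data have polynomial encoding length. For smoothing methods, linear convergence with a data-dependent rate [6] and a bound polynomial in the inverse accuracy [13] are known, as is a polynomial interior method for the hyperbola [23]. Nonpolynomial upper bounds for inverse barriers appear in [8]. We are not aware of an earlier characterization of the curves that admit a polynomial bound.

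Section 2 introduces the schemes and the cost measure. Section 3 contains the two bounds and the characterization. Section 4 treats the local regularization, and Section 5 discusses the scope of the results.

Regarding notation, $\log$ is the natural logarithm. The letters $c,C$ denote positive constants, which are absolute unless a dependence is indicated.

## 2 Preliminaries

### 2.1 Regularization Schemes

After a rotation by 45 degrees, a decreasing curve becomes the graph of a 1-Lipschitz function. This motivates the following definition, which requires neither smoothness nor convexity.

**Definition 2.1** *A continuous function $\varphi:\mathbb R\times(0,\infty)\to\mathbb R$ is called a* regularization scheme *if*

*(a) $\varphi(\cdot;t)$ is 1-Lipschitz, $\varphi(z;t)\ge|z|$, and $\varphi(0;t)>0$ for all $z$ and $t$;*

*(b) $\varphi(z;\cdot)$ is nondecreasing for all $z$;*

*(c) $\varphi(0;t)\to0$ for $t\to0$, and $\varphi(0;t)\to\infty$ for $t\to\infty$.*

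If $\theta:\mathbb R\to\mathbb R$ is 1-Lipschitz with $\theta(z)\ge|z|$ and $\theta(0)>0$, then $\varphi(z;t)=t\theta(z/t)$ is a scheme. Property (b) holds because $\theta(z)-z\theta'(z)\ge0$ almost everywhere. We call such schemes *homogeneous*.

The global regularization is given by $\theta(z)=\sqrt{z^2+4}$, so that $ab=t^2$ on $\Gamma_t$. By a *local regularization* we mean a homogeneous scheme whose function $\theta$ is convex, continuously differentiable, and equal to $|z|$ for $|z|\ge1$. This includes all functions admitted in [10, 22].

For $a,b>0$, we use the logarithmic coordinates

$$u:=\tfrac12\log(ab),\qquad r:=\tfrac12\log(a/b),\qquad\text{so that}\quad a=e^{u+r},\quad b=e^{u-r}.$$

**Lemma 2.2** *Let $\varphi$ be a regularization scheme, and let $\Phi$ be given by (2).*

*(a) $\Phi$ is nondecreasing in $a$ and in $b$, and nonincreasing in $t$. If $a>a'$ and $b>b'$, then $\Phi(a,b;t)>\Phi(a',b';t)$.*

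*(b) We have $2\min\{a,b\}-\varphi(0;t)\le\Phi(a,b;t)\le2\min\{a,b\}$.*

*(c) There is a function $\psi_t(r)$ such that $\Phi(a,b;t)$ has the sign of $u-\psi_t(r)$ for all $a,b>0$. It is continuous in $(t,r)$, nondecreasing in $t$, and 1-Lipschitz in $r$. Moreover, $\psi_t(0)=\log(\varphi(0;t)/2)$.*

**Proof.** (a) This follows from Definition 2.1 and the identity $\Phi(a+s,b+s;t)=\Phi(a,b;t)+2s$.

(b) Use $|z|\le\varphi(z;t)\le|z|+\varphi(0;t)$.

(c) For fixed $r$, parts (a) and (b) show that $\Phi$ increases strictly with $u$, from $-\varphi(0;t)$ to $+\infty$. Let $\psi_t(r)$ be its zero. Continuity and monotonicity are inherited from $\Phi$. If $|\psi_t(r)-\psi_t(r')|>|r-r'|$, then one point of $\Gamma_t$ would exceed another in both coordinates, contradicting (a). $\square$

The next quantity measures how far the curves are from being hyperbolas.

**Definition 2.3** *For $R\ge1$, the* distortion *of a scheme is*

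$$\omega(R):=\sup\Big\{\frac{ab}{a'b'}\ \Big|\ t>0,\ \ (a,b),(a',b')\in\Gamma_t\cap[0,R]^2,\ \ ab\ge\frac1R\Big\}\in[1,\infty],$$

*where the quotient is $\infty$ if $a'b'=0$.*

The function $\omega$ is nondecreasing. The global regularization has $\omega\equiv1$, whereas a local regularization has $\omega(R)=\infty$ for all large $R$.

### 2.2 Monotone Constraints and Trajectories

Let $G,H,h$ be affine and put $Z:=\{(G(x),H(x))\mid h(x)=0\}$. We call $Z$ *monotone* if it is an affine subspace of $\mathbb R^l\times\mathbb R^l$ of dimension $l$ with

$$(a-a')^T(b-b')\ge0\qquad\forall (a,b),(a',b')\in Z.\tag{3}$$

Linear complementarity problems with a positive semidefinite matrix are of this type. So is the optimality system of a linear program $\min\{c^Ty\mid Ay\ge d\}$ with $A$ of full column rank, for which

$$Z=\{(Ay-d,\lambda)\mid y\in\mathbb R^n,\ A^T\lambda=c\}.$$

We refer to $a^Tb$ as the *gap* of the point $(a,b)$.

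For $K\ge2$, an *$(l,K)$-instance* is a monotone set $Z$ that contains a point of $[1/K,K]^{2l}$. For strictly feasible rational data, $\log K$ can be chosen polynomial in the encoding length. Applying (3) with this point shows that

$$(a,b)\in Z,\quad a,b\ge0,\quad a^Tb\le K\quad\Longrightarrow\quad a_i,b_i\le K(K+lK^2)\le2lK^3\quad\forall i.\tag{4}$$

We need the following classical result. It can be found in [17] for linear complementarity problems, to which every monotone $Z$ can be reduced by interchanging $a_i$ and $b_i$ for suitable indices [4].

**Proposition 2.4** *Let $Z$ be monotone and contain a point with $a,b>0$. For every positive vector $v\in\mathbb R^l$, there is exactly one $(a,b)\in Z$ with $a,b>0$ and $a_ib_i=v_i$ for all $i$. This point depends continuously on $v$.*

The regularization path consists of the points of $Z$ whose pairs $(a_i,b_i)$ all lie on the same curve $\Gamma_t$. For $\eta\ge1$, its *neighbourhood of width $\eta$* is

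$$\mathcal N_\eta:=\big\{(a,b)\in Z\ \big|\ \exists t>0:\ \Phi(a_i,b_i;t)\ge0\ge\Phi(a_i/\eta,b_i/\eta;t)\ \ \forall i\big\}.$$

Thus all pairs must lie between $\Gamma_t$ and $\eta\Gamma_t$. They are nonnegative by Lemma 2.2 (b). For the global regularization, the condition reads $t^2\le a_ib_i\le\eta^2t^2$, which is a standard wide neighbourhood of the central path.

**Definition 2.5** *$S_\eta(l,K)$ is the smallest $S\in\mathbb N\cup\{\infty\}$ with the following property: for every $(l,K)$-instance, $\mathcal N_\eta$ contains a polygonal curve of at most $S$ segments that leads from a point with gap at least $K$ to a point with gap at most $1/K$. We put $S_\eta(l,K)=\infty$ if some instance has no such curve.*

## 3 The Cost of Following a Regularization Scheme

### 3.1 An Upper Bound

We first study curves whose logarithmic profile is bounded and has a Lipschitz constant below one.

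**Lemma 3.1** *Let $Z$ be an $(l,K)$-instance and $0<\sigma\le\delta<1$. Let $\chi,\chi':\mathbb R\to\mathbb R$ be two $(1-\delta)$-Lipschitz functions, each with values in an interval of length $D$, such that $\|\chi-\chi'\|_\infty\le\sigma$.*

*(a) $Z$ contains a positive point with $u_i=\chi(r_i)$ for all $i$.*

*(b) If two positive points of $Z$ satisfy $u_i=\chi(r_i)$ and $u_i'=\chi'(r_i')$ for all $i$, then*

$$|u_i-u_i'|,\ |r_i-r_i'|\ \le\ \rho:=\sqrt{2l}\,e^D\sigma/\delta\qquad\forall i.$$

**Proof.** (a) Let $I$ be a compact interval containing the range of $\chi$. For $u\in I^l$, take the point from Proposition 2.4 with $a_ib_i=e^{2u_i}$, and map $u$ to $(\chi(r_i))_i\in I^l$. This map is continuous, so Brouwer's theorem provides a fixed point.

(b) Put $v_i:=e^{u_i+u_i'}$, $\Delta u_i:=u_i-u_i'$, and $\Delta r_i:=r_i-r_i'$. Then

$$(a_i-a_i')(b_i-b_i')=2v_i(\cosh\Delta u_i-\cosh\Delta r_i).$$

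Since $|\Delta u_i|\le(1-\delta)|\Delta r_i|+\sigma$, convexity gives

$$\cosh\Delta u_i\le(1-\delta)\cosh\Delta r_i+\delta\cosh(\sigma/\delta).$$

Inserting both relations into (3), we obtain

$$\sum_i v_i(\cosh\Delta r_i-1)\le(\cosh(\sigma/\delta)-1)\sum_iv_i\le(\sigma/\delta)^2\sum_iv_i.$$

We have $\cosh s-1\ge s^2/2$ and $v_j/v_i\le e^{2D}$, so $|\Delta r_i|\le\rho$. Finally, $|\Delta u_i|\le(1-\delta)\rho+\sigma\le\rho$. $\square$

A general scheme is handled by replacing $\psi_t$ with a nearby profile of this kind.

**Theorem 3.2** *Consider any regularization scheme, let $R:=2lK^3$, and assume that $\omega:=\omega(R)$ is finite. Then*

$$S_2(l,K)\le C\sqrt{l\omega}\,\log^3(R\omega).$$

**Proof.** Fix an $(l,K)$-instance and put

$$D:=1+\tfrac12\log\omega,\qquad\delta:=\frac1{10D},\qquad W:=2\log R+D,\qquad\sigma:=\frac{\delta}{20\sqrt{2l}\,e^D}.$$

*Step 1: The modified profiles.* Let

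$$M_t:=\max_{r\in\mathbb R}\min\{\psi_t(r),\log R-|r|\}.$$

Then $e^{2M_t}$ is the maximum of $ab$ over the points of $[0,R]^2$ with $\Phi(a,b;t)\le0$. The function $M_t$ is continuous and nondecreasing in $t$.

Let $\hat\psi_t(r)$ be the projection of $\psi_t(r)$ onto $[M_t-D,M_t]$. This function is 1-Lipschitz in $r$. As the median of three continuous nondecreasing functions of $t$, it is continuous and nondecreasing in $t$. Writing $\bar r$ for the projection of $r$ onto $[-W,W]$, we define

$$\chi_t(r):=\tfrac13+\delta M_t+5(1-\delta)\int_{-1/10}^{1/10}\hat\psi_t(\bar r+s)\,ds .$$

The function $\chi_t$ is $(1-\delta)$-Lipschitz, takes values in $\frac13+[M_t-D,M_t]$, and satisfies

$$\big|\chi_t(r)-\tfrac13-\hat\psi_t(r)\big|\le\delta D+\tfrac1{10}=\tfrac15\qquad\forall |r|\le W.\tag{5}$$

*Step 2: The vertices.* Since $M_t\le\frac12(\psi_t(0)+\log R)$, we have $M_t\to-\infty$ for $t\to0$. For large $t$, we have $\psi_t\ge\log R$ on $[-W-1,W+1]$. Hence there are $t_-<t_+$ with

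$$M_{t_-}=-\tfrac12\log R,\qquad \chi_{t_+}\equiv\tfrac13+\log R .$$

The function

$$V(t):=M_t+5\int_{-W-1}^{W+1}\hat\psi_t(r)\,dr$$

is continuous and nondecreasing, and $\|\chi_{t'}-\chi_t\|_\infty\le V(t')-V(t)$ for $t<t'$. For $t\in[t_-,t_+]$, both $M_t$ and $\hat\psi_t$ take values in $[-\frac12\log R-D,\log R]$. Thus $V(t_+)-V(t_-)\le CW^2$. We can therefore choose $t_-=t_0<\dots<t_J=t_+$ with

$$\|\chi_{t_{j+1}}-\chi_{t_j}\|_\infty\le\sigma,\qquad J\le1+CW^2/\sigma\le C\sqrt{l\omega}\log^3(R\omega).$$

Let $w^j\in Z$ be a point given by Lemma 3.1 (a) for $\chi_{t_j}$. The gap of $w^0$ is at most $le^{2/3}/R<1/K$, and the gap of $w^J$ is at least $R^2>K$. Let $J'$ be the first index at which the gap is at least $K$. It remains to show that $[w^j,w^{j+1}]\subseteq\mathcal N_2$ for all $j<J'$.

*Step 3: The projections are inactive at the vertices.* Fix $j<J'$, write $t=t_j$, and let $(u,r)$ be the logarithmic coordinates of a pair of $w^j$. By (4), we have $u+|r|\le\log R$. Since $u\ge-\frac12\log R-D$, this gives $|r|\le W$. Now (5) implies $\hat\psi_t(r)<u$, hence

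$$\hat\psi_t(r)+|r|<\log R.\tag{6}$$

We claim that $\hat\psi_t(r)=\psi_t(r)$. If $\psi_t(r)>M_t$, then (6) gives $\min\{\psi_t(r),\log R-|r|\}>M_t$, which contradicts the definition of $M_t$.

If $\psi_t(r)<M_t-D$, then by (6), the set $\Gamma_t\cap[0,R]^2$ contains a point with product less than $e^{2M_t-2D}$. In particular, $\Phi(R,R;t)\ge0$. A point at which the maximum $e^{2M_t}$ is attained therefore lies on $\Gamma_t$, since otherwise one of its coordinates could be increased. As $e^{2M_t}\ge1/R$, Definition 2.3 yields $\omega\ge e^{2D}=e^2\omega$, again a contradiction. This proves the claim.

*Step 4: The segments.* By Step 3 and (5), every pair of $w^j$ satisfies $\frac2{15}\le u-\psi_t(r)\le\frac8{15}$. Lemma 3.1 (b) applies with $\rho=\frac1{20}$. Hence $\log a_i$ and $\log b_i$ differ by at most $\frac1{10}$ between $w^j$ and $w^{j+1}$, and thus between $w^j$ and any point of the segment.

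Since $|\Delta u|+|\Delta r|=\max\{|\Delta\log a|,|\Delta\log b|\}$ and $\psi_t$ is 1-Lipschitz, the quantity $u-\psi_t(r)$ changes by at most $\frac1{10}$. It therefore stays in $[0,\log2]$. By Lemma 2.2 (c), the segment lies in $\mathcal N_2$. $\square$

### 3.2 A Lower Bound

All our lower bounds use the same linear program. For integers $k,N\ge1$, consider

$$\begin{array}{ll}\min&\sum_{j=0}^k2^{k-j}y_j\\[2pt] \text{s.t.}& s_j^\pm:=y_j\mp(y_{j-1}-2^{k-j})\ge0\quad\forall j=1,\dots,k,\\[2pt] & y_0\ge0\quad(N\text{ copies}).\end{array}\tag{7}$$

It has $l=2k+N$ constraints. We denote their multipliers by $\lambda_j^\pm$ and $\lambda_{0,\nu}$, and put $\Lambda_j:=\lambda_j^++\lambda_j^-$ and $\Lambda_0:=\sum_\nu\lambda_{0,\nu}$. The dual equations are

$$\Lambda_k=1,\qquad\Lambda_j=2^{k-j}+\lambda_{j+1}^+-\lambda_{j+1}^-\quad\forall j=0,\dots,k-1.\tag{8}$$

Let $\alpha,\beta,\alpha_0,\beta_0>0$ satisfy $\alpha\beta=\alpha_0\beta_0$. We multiply the first $2k$ constraints by $\alpha$, the others by $\alpha_0$, and the objective by $\alpha\beta$. The optimality system of the scaled program is a monotone set $Z$. Its points consist of

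$$\text{the \textit{folding pairs} }(\alpha s_j^\pm,\beta\lambda_j^\pm)\quad\text{and}\quad\text{the \textit{driving pairs} }(\alpha_0y_0,\beta_0\lambda_{0,\nu}),$$

where $y$ is arbitrary and $\lambda$ satisfies (8). The choice

$$y_j=2^k,\qquad\lambda_j^\pm=2^{k-j-1},\qquad\lambda_{0,\nu}=2^k/N\tag{9}$$

gives a point whose unscaled slacks and multipliers all lie in $[1/l,2^{k+1}]$.

We call $y$ *folded* if

$$\big|\,y_j-|y_{j-1}-2^{k-j}|\,\big|\le\frac1{4k}\qquad\forall j=1,\dots,k.$$

**Lemma 3.3** *Let $\lambda$ satisfy (8).*

*(a) If $\delta\ge0$ and all $\lambda_j^\pm\ge-\delta$, then*

$$1-2(k-j)\delta\le\Lambda_j\le2^{k-j+1}-1+2(k-j)\delta\qquad\forall j=0,\dots,k.$$

*(b) If $|\min\{s_j^\pm,\lambda_j^\pm\}|\le\frac1{4k}$ for each of the $2k$ folding pairs, then $y$ is folded.*

*(c) If $y$ is folded and $0\le y_0\le2^k$, then $y_j\le2^{k-j+1}$ for all $j$.*

*(d) Let $m\in\{1,\dots,2^k-1\}$. Suppose that a polygonal curve $y(\cdot)$ leads from $y_0\ge2^k$ to $y_0\le m$ and is folded whenever $y_0\le2^k$. Then it has at least $2^k-m$ segments.*

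**Proof.** (a) We have $|\lambda_j^+-\lambda_j^-|\le\Lambda_j+2\delta$. Both bounds now follow from (8) by downward induction on $j$.

(b) Apply (a) with $\delta=\frac1{4k}$. For $j\ge1$, it gives $\Lambda_j>2\delta$, so one of $\lambda_j^\pm$ exceeds $\delta$. The corresponding slack lies in $[-\delta,\delta]$, and the other slack is at least $-\delta$. It remains to note that $\min\{s_j^+,s_j^-\}=y_j-|y_{j-1}-2^{k-j}|$.

(c) Put $\bar y_0:=y_0$ and $\bar y_j:=|\bar y_{j-1}-2^{k-j}|$. By induction, $\bar y_j\in[0,2^{k-j}]$ and $|y_j-\bar y_j|\le\frac j{4k}\le\frac14$.

(d) Suppose that $y_0\in[0,2^k]$ is an integer. The first $k-1$ steps of the recursion in (c) preserve parity, and the last step reverses it. Hence $\bar y_k=1$ for even $y_0$, and $\bar y_k=0$ for odd $y_0$.

At the first times at which $y_0$ takes the values $2^k,2^k-1,\dots,m$, the function $y_k-\frac12$ therefore has alternating strict signs. Between two consecutive such times, its first zero is a zero of a nonconstant affine piece. Each such piece has at most one zero, so there are at least $2^k-m$ pieces. $\square$

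The idea is now to place the driving pairs where the product $ab$ is large on $\Gamma_t$, and the folding pairs where it is small. The folding pairs are then almost complementary while the regularization is still moving $y_0$ over a long distance.

**Theorem 3.4** *Consider any regularization scheme. Let $\eta,R\ge1$, and let $\Omega$ be finite with $1\le\Omega\le\omega(R)$. Let $k,l$ be positive integers with*

$$4k\le l,\qquad32\,\eta\,k\,2^k\le\sqrt{l\Omega},\tag{10}$$

*and put $K:=(lR\Omega)^6$. Then $S_\eta(l,K)\ge2^k-1$. This bound is witnessed by a linear program whose nonzero data are, up to sign, powers of two in $[1/K,K]$.*

*In particular, for all $l\ge\max\{4,2\log_2(l\Omega)\}$ and the same choice of $K$,*

$$S_\eta(l,K)\ge\frac{c\,\sqrt{l\Omega}}{\eta\log(l\Omega)}.\tag{11}$$

**Proof.** By Definition 2.3, there are $t_*>0$ and $(p,q),(p',q')\in\Gamma_{t_*}\cap[0,R]^2$ with $pq\ge1/R$ and $p'q'\le2pq/\Omega$. Increasing $p'$ and $q'$ within $[0,R]$ if necessary, we may assume that

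$$\Phi(p',q';t_*)\ge0,\qquad pq/\Omega\le p'q'\le2pq/\Omega .$$

Then $p,q\in[R^{-2},R]$ and $p',q'\in[R^{-2}\Omega^{-1},R]$.

We use (7) with $N:=l-2k\ge l/2$. Choose powers of two

$$\alpha\in[4k\eta p',8k\eta p'),\qquad\beta\in[4k\eta q',8k\eta q'),\qquad\alpha_0\in[2^{-k-1}p,2^{-k}p),$$

and put $\beta_0:=\alpha\beta/\alpha_0$. By (10),

$$2^k\alpha_0<p,\qquad\frac{2^{k+1}\beta_0}N<\frac{1024\,k^2\eta^24^k}{l\Omega}\,q\le q.\tag{12}$$

With $Q:=lR\Omega$, we have $4^{k+2}\le Q$ and $\alpha,\beta,\alpha_0\in[Q^{-2},Q]$, hence $\beta_0\in[Q^{-5},Q^4]$. Thus the data have the asserted size, and (9) shows that we have an $(l,K)$-instance.

We claim that $y$ is folded at every point of $\mathcal N_\eta$ with $y_0\le2^k$. Let $t$ be a parameter belonging to such a point. Lemma 3.3 (a) with $\delta=0$ gives $\Lambda_0\le2^{k+1}$. By (12), some driving pair is therefore smaller than $(p,q)$ in both coordinates. At this pair, $\Phi(\cdot;t_*)<0\le\Phi(\cdot;t)$, which forces $t<t_*$. Every folding pair $(a,b)$ thus satisfies

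$$\Phi(a/\eta,b/\eta;t_*)\le\Phi(a/\eta,b/\eta;t)\le0\le\Phi(p',q';t_*).$$

Lemma 2.2 (a) gives $a\le\eta p'$ or $b\le\eta q'$. By the choice of $\alpha$ and $\beta$, this implies $0\le\min\{s_j^\pm,\lambda_j^\pm\}\le\frac1{4k}$. The claim follows from Lemma 3.3 (b).

Next, we locate the endpoints of a trajectory. Since $s_j^++s_j^-=2y_j$, Lemma 3.3 (a) and (c) show that the gap at a point of $\mathcal N_\eta$ with $y_0\le2^k$ is at most

$$\alpha\beta\sum_{j=0}^k2y_j\Lambda_j<4^{k+2}\alpha\beta\le K.$$

Hence a trajectory starts with $y_0>2^k$. The gap is also at least $\alpha\beta y_0\Lambda_0\ge y_0/K$, so a trajectory ends with $y_0\le1$. Lemma 3.3 (d) now gives $S_\eta(l,K)\ge2^k-1$.

To obtain (11), take the largest $k$ satisfying the second inequality in (10). Then $4k\le2\log_2(l\Omega)\le l$ and $2^{k+1}>\sqrt{l\Omega}/(32\eta(k+1))$, which gives (11). If there is no such $k\ge1$, then $\sqrt{l\Omega}<64\eta$, and (11) follows from $S_\eta\ge1$. $\square$

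The argument for Lemma 3.3 (d) also applies to continuous curves composed of polynomial arcs, where it bounds the sum of the degrees from below. Higher-order predictors therefore do not avoid Theorem 3.4.

### 3.3 Characterization of Polynomial Schemes

Combining the two bounds gives our main result.

**Theorem 3.5** *For every regularization scheme, the following statements are equivalent:*

*(a) There is $\gamma>0$ such that $\omega(R)\le(\log R)^\gamma$ for all large $R$.*

*(b) $S_2(l,K)$ is bounded by a polynomial in $l$ and $\log K$.*

*(c) There is $\gamma>0$ such that, for all $l$ and $K$, we have $S_\eta(l,K)\le\eta$ with $\eta:=(l+\log K)^\gamma$.*

*If instead $\omega(R)\ge R^\gamma$ for some $\gamma>0$ and all large $R$, then for every $l\ge4$ there is $K=2^{O(l)}$ such that*

$$S_\eta(l,K)\ge2^{\lfloor l/4\rfloor}-1\qquad\text{even for }\eta=2^l.$$

*The constant in the exponent of $K$ depends only on the scheme.*

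**Proof.** Theorem 3.2 shows that (a) implies (b). Since $\mathcal N_\eta$ grows with $\eta$, statement (b) implies (c).

Now assume (c). Let $R\ge3$, and let $\Omega\in[1,\omega(R)]$ be finite. Put $l:=16+4\lceil\log_2\Omega\rceil$, so that $l\ge2\log_2(l\Omega)$, and let $K:=(lR\Omega)^6$. Comparing (c) with (11) gives

$$\Omega\le C_1\big(\log(R\Omega)\big)^{\gamma_1},$$

where $C_1,\gamma_1$ depend only on $\gamma$. If $\Omega\ge R$, this bounds $\Omega$ by a constant. Otherwise, it gives $\Omega\le C_1(2\log R)^{\gamma_1}$. Since $\Omega$ was arbitrary, (a) follows.

For the last assertion, apply Theorem 3.4 with $k=\lfloor l/4\rfloor$, $\eta=2^l$, $\Omega=2^{6l}$, and a sufficiently large $R=2^{O(l)}$. $\square$

For homogeneous schemes, the criterion can be read off from the tails of $\theta$.

**Corollary 3.6** *A homogeneous scheme satisfies statements (a)–(c) of Theorem 3.5 if and only if there is $\gamma>0$ such that*

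$$(\log|z|)^{-\gamma}\le\theta(z)^2-z^2\le(\log|z|)^\gamma\qquad\text{for all large }|z|.\tag{13}$$

**Proof.** At the point of $\Gamma_t$ with $a-b=tz$, we have $4ab=t^2(\theta(z)^2-z^2)$. For $t=1$, this point lies in $[0,|z|+\theta(0)]^2$. Comparing it with the point for $z=0$ shows that (a) implies (13).

Conversely, assume (13). Since $\theta(z)-|z|$ is nonincreasing in $|z|$ on each half-line, $\theta(z)^2-z^2$ is positive everywhere. If $\Gamma_t\cap[0,R]^2$ contains a point with $ab\ge1/R$, then Lemma 2.2 (b) gives $t\theta(0)\ge2\min\{a,b\}\ge2R^{-2}$. Hence $|z|\le\theta(0)R^3/2$ at all points of $\Gamma_t\cap[0,R]^2$. Statement (a) now follows from (13). $\square$

**Example 3.7** The global regularization satisfies (13). Each of the following schemes has $\omega(R)\ge R^\gamma$ for some $\gamma>0$ and all large $R$, and therefore has exponential cost:

- every local regularization, since $\theta(z)^2-z^2=0$ for $|z|\ge1$;
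- the neural network function $\theta(z)=|z|+2\log(1+e^{-|z|})$ from [7], for which $\theta(z)^2-z^2$ decays exponentially;
- the L-shaped curve $\min\{a,b\}=t$ from [15], for which $\theta(z)=|z|+2$;
- the functions $\theta(z)=(|z|^p+1)^{1/p}$ with $p\ge1$, $p\ne2$, for which $\theta(z)^2-z^2\sim\frac2p|z|^{2-p}$;
- the curves $a^pb=t$, $p>1$, of the inverse barrier functions, as the points $(1,1)$ and $(R,R^{-p})$ show. $\Diamond$

## 4 Further Results for the Local Regularization

### 4.1 Inexact Solutions

In computations, the equation $\Phi=0$ is satisfied only up to a tolerance, and a small violation may hide the difference between a half-axis and a hyperbola. We now quantify this effect.

Fix a local regularization and put $\kappa:=\theta(0)/4$. By convexity, $\theta\le1$ on $[-1,1]$, so $\kappa\le\frac14$. For $\varepsilon>0$, let $\mathcal N^\varepsilon$ be the set of all $(a,b)\in Z$ for which there is a parameter $t>0$ with

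$$\Phi(a_i,b_i;t)\ge-\varepsilon t,\qquad\Phi(a_i/2,b_i/2;t)\le\varepsilon t\qquad\forall i.$$

Negative coordinates are now allowed. Since $\Phi(a/2,b/2;t)=\frac12\Phi(a,b;2t)\le\frac12\Phi(a,b;t)$, this set contains the residual neighbourhood $\max_i|\Phi(a_i,b_i;t)|\le\varepsilon t$ used in smoothing methods.

We define $S^\varepsilon(l,K)$ as in Definition 2.5, but for polygonal curves in $\mathcal N^\varepsilon$ that lead from a point with a parameter $t\ge K$ to a point with a parameter $t\le1/K$.

**Theorem 4.1** *For every local regularization, there are $c_\theta,C_\theta>0$ such that the following statements hold for all $\varepsilon\in(0,\kappa]$:*

*(a) $S^\varepsilon(l,K)\le C_\theta\sqrt{l/\varepsilon}\,\log^3(lK/\varepsilon)$.*

*(b) If $l\ge2\log_2(l/\varepsilon)$ and $K\ge(l/\varepsilon)^2$, then $S^\varepsilon(l,K)\ge c_\theta\sqrt{l/\varepsilon}\,/\log(l/\varepsilon)$.*

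**Proof.** (a) Consider the homogeneous scheme given by

$$\tilde\theta(z):=\max\{\theta(z),\sqrt{z^2+4\kappa\varepsilon}\}.$$

We have $\theta(z)\ge\max\{|z|,\theta(0)-|z|\}\ge2\kappa$, hence $(\theta(z)+\varepsilon)^2\ge z^2+4\kappa\varepsilon$. Thus $\theta\le\tilde\theta\le\theta+\varepsilon$. The neighbourhood $\mathcal N_2$ of the new scheme is therefore contained in $\mathcal N^\varepsilon$, with the same parameters.

Moreover, $4\kappa\varepsilon\le\tilde\theta(z)^2-z^2\le1$. The new scheme thus has distortion at most $1/(4\kappa\varepsilon)$, and the points of its neighbourhood $\mathcal N_2$ satisfy $\kappa\varepsilon t^2\le a_ib_i\le t^2$. Apply Theorem 3.2 to this scheme, with $lK^2/(\kappa\varepsilon)$ in place of $K$. The resulting curve starts with $t\ge K$, ends with $t\le1/K$, and has the asserted number of segments.

(b) Put $Q:=l/\varepsilon$, and let $k$ be the largest positive integer with $14k2^k\le\kappa\sqrt Q$. If there is none, the assertion is trivial. Otherwise, $4k\le l$ and $Q\ge16$. We use (7) with $N:=l-2k$ and

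$$\alpha:=12k,\qquad\beta:=4k\varepsilon,\qquad\alpha_0:=2^{-k}\kappa,\qquad\beta_0:=48k^22^k\varepsilon/\kappa .$$

The choice of $k$ gives $2^{k+1}\beta_0/N\le\kappa$. All four factors lie in $[1/Q,Q]$, so (9) shows that this is an $(l,K)$-instance.

Consider a point of $\mathcal N^\varepsilon$ with parameter $t$. By Lemma 2.2 (b), its coordinates are at least $-\varepsilon t/2$. Hence $s_j^\pm,\lambda_j^\pm\ge-t/(8k)$, and Lemma 3.3 (a) yields

$$1-t/4\le\Lambda_0\le2^{k+1}-1+t/4.\tag{14}$$

Suppose that $y_0\le2^k$. If $t\ge1$, then by (14), some driving pair has both coordinates at most $\kappa t$. At this pair, $\Phi\le\Phi(\kappa t,\kappa t;t)=-2\kappa t<-\varepsilon t$, which is impossible. Hence $t<1$, and every folding pair satisfies

$$\Phi(a/2,b/2;1)\le\varepsilon=\Phi(1+\varepsilon/2,\varepsilon/2;1).$$

Thus $a\le3$ or $b\le\varepsilon$, and $y$ is folded by Lemma 3.3 (b). The same argument shows that a point with $t\ge K$ has $y_0>2^k$.

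Finally, let $t\le1/K$. By (14), some driving pair has $b\ge\beta_0/(2l)>1/Q$. Lemma 2.2 (b) gives $\min\{a,b\}\le(\varepsilon+\theta(0))t\le2t\le1/Q$. Hence $\alpha_0y_0\le1/Q$, which implies $y_0\le1$.

By Lemma 3.3 (d), at least $2^k-1$ segments are needed. The assertion follows from the maximality of $k$. $\square$

A fixed relative tolerance thus restores a polynomial bound, because the neighbourhood then contains a nearly hyperbolic scheme. Each further binary digit of relative accuracy costs a factor of about $\sqrt2$ in the range covered by (b).

### 4.2 Methods Based on Linearization

We return to the inequality constrained programs NLP($t$) studied in [10, 22] and no longer prescribe a neighbourhood. Let $g,h,G,H$ be affine, and write $\Phi_i(x;t):=\Phi(G_i(x),H_i(x);t)$.

A *linearization step with parameter $t$* leads from $x$ to any point of a segment $[x,x']$, where $x'$ satisfies the affine constraints of NLP($t$) and

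$$\Phi_i(x;t)+\nabla_x\Phi_i(x;t)^T(x'-x)\le0\qquad\forall i.\tag{15}$$

This covers every SQP step whose subproblem is consistent, for any Hessian approximation, any trust region, and any step size in $[0,1]$.

**Theorem 4.2** *(a) Fix a local regularization and integers $k,T\ge1$. There is a feasible MPEC with affine data, $l=2k+1$ monotone complementarity constraints, and encoding length polynomial in $k$ and $\log T$, with the following property. Starting from any global minimizer of NLP(1), at least $2^{k-1}$ linearization steps with parameters in $(0,T]$ are needed to halve the difference between the objective value and the optimal value of the MPEC.*

*(b) Consider the global regularization in the form (2), and any MPEC with affine constraint functions and monotone $Z$. Let $x^0$ be feasible for NLP(1), let $x^*$ be feasible for the MPEC, and let $B>0$ bound all $G_i,H_i$ at both points. Then there is a sequence of at most $C\log(2+B)$ linearization steps with parameter $t=2\sqrt l$ that leads from $x^0$ to $x^*$.*

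**Proof.** (a) Fix a rational $\kappa_0\in(0,\kappa]$. We take the optimality system of (7) in the variables $x=(y,\lambda)$, with $N:=1$ and

$$\alpha:=8kT,\qquad\alpha_0:=2^{-k}\kappa_0,\qquad\beta_0:=2^{-k-1}\kappa_0,\qquad\beta:=\alpha_0\beta_0/\alpha.$$

The MPEC is to minimize $-y_0$ subject to this system and $y_0\le2^k$. It is feasible because (7) has a solution. Since $\Lambda_0\ge1$, all its feasible points have $y_0=0$, so its optimal value is $0$.

We next solve NLP(1). Put $y_0:=2^k$ and $y_j:=|y_{j-1}-2^{k-j}|$. For $j=k,\dots,1$, compute $\Lambda_j$ from (8) and assign it entirely to a constraint with zero slack. The induction in Lemma 3.3 (a) shows that these multipliers are nonnegative and that $1\le\Lambda_0\le2^{k+1}$. All folding pairs are complementary, and the driving pair lies in $[0,\kappa]^2$. This point is therefore feasible for NLP(1), and every global minimizer has $y_0=2^k$.

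All iterates satisfy the affine constraints. By Lemma 3.3 (a), these constraints imply $\Lambda_j\ge1$ for all $j$ and $b\le1$ for every folding pair $(a,b)$. If such a pair has $a\ge2T$, then $a-b\ge t$ for all $t\le T$. At this pair, $\Phi=2b$, and its gradient with respect to $(a,b)$ is $(0,2)$.

Consider a step from $x$ towards $x'$. Since $\Phi_i(\cdot;t)$ is concave, (15) implies $\Phi_i(x';t)\le0$. Fix $j\ge1$. One of the two folding pairs with index $j$ has $b'>0$ at $x'$. For this pair, $a<2T$ at $x$, since otherwise (15) would read $2b'\le0$. Likewise, $a'<2T$, since otherwise $\Phi_i(x';t)=2b'>0$.

The corresponding slack is therefore at most $\frac1{4k}$ on the whole segment $[x,x']$, and the other slack is nonnegative. Hence $y$ is folded along the polygon through the iterates. Lemma 3.3 (d) with $m=2^{k-1}$ proves the assertion.

(b) Let $x(\tau):=(1-\tau)x^0+\tau x^*$. By (3), the gap is convex on $Z$. Hence every pair on this segment satisfies $ab\le l=t^2/4$. Starting from $\tau=0$, we repeatedly increase $\tau$ by

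$$\tfrac12\max\big\{\min\{\tau,1-\tau\},\,t/B\big\},$$

truncating the last step at $\tau=1$. This takes at most $C\log(2+B)$ steps.

It remains to verify (15). Let a pair change from $(a,b)$ to $(a',b')$ in one step, and put $z:=a-b$, $z':=a'-b'$, and $\phi:=\sqrt{z^2+4t^2}$. The coordinate $a$ is an affine function of $\tau\in[0,1]$ with values in $[0,B]$. Its slope is thus bounded in absolute value by $B$ and, for $0<\tau<1$, by $a/\min\{\tau,1-\tau\}$. The same holds for $b$. Therefore

$$|z'-z|\le\tfrac12\max\{a+b,2t\}\le\tfrac12\phi .$$

The linearization of $\varphi(\cdot;t)$ at $z$, evaluated at $z'$, equals $(zz'+4t^2)/\phi$. This number is positive, and its square is

$$z'^2+4t^2-4t^2(z'-z)^2/\phi^2\ \ge\ z'^2+3t^2\ \ge\ z'^2+4a'b'=(a'+b')^2 .$$

This is (15). $\square$

Part (b) asserts only that a short sequence of steps exists, so that the obstruction in (a) is absent for the global regularization.

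Part (a) also applies to the local regularization of MPVCs from [10]. Indeed, if $-G(x)\le0$ is counted among the standard inequalities, then (1) is an MPVC with the vanishing constraints $H_i(x)\ge0$, $G_i(x)H_i(x)\le0$. Its regularized program in the sense of [10] is exactly NLP($t$).

## 5 Final Remarks

For monotone affine complementarity constraints, the number of line segments needed to follow a regularization path is governed by the variation of the product $ab$ along the regularized curves. A polynomial bound forces these curves to be hyperbolas up to polylogarithmic factors. In particular, no scheme in the sense of Definition 2.1 can both have polynomial cost and leave the half-axes unchanged away from the kink.

These are worst-case statements for the classes of methods defined above. The upper bounds count segments and are not running-time bounds for a particular algorithm. The lower bounds do not cover methods that rescale the constraints according to the data, or that choose widely different parameters for different pairs. Nor do they cover methods that both leave the neighbourhood and relax the linearized constraints, as in an elastic mode or a restoration phase. Whether such devices can combine the exactness of the local regularization with a polynomial running time remains open.
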